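# Mean-Field Approximation of Cooperative Constrained Multi-Agent Reinforcement Learning Without Dependence on the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for the mean-field approximation of multi-agent reinforcement learning deteriorate with the size of the individual state space $\mathcal X$. They become vacuous once there are more states than agents. We show that this dependence disappears if the reward, cost and transition functions have Lipschitz derivatives in the population distribution. Under a condition on the discount factor, a constrained $N$-agent problem with $q$ actions per agent is approximated by its mean-field problem within $\mathcal O(\epsilon\log(2+1/\epsilon))$, where $\epsilon=\log q/\sqrt N$. For all other discount factors, a power of this bound holds. The benchmark is the best fully centralized policy. We assume neither convexity nor regularity in the individual states, so the result also covers populations in which every agent is different. We prove a lower bound of order $\min\{1,\epsilon\}$. Hence the approximation is valid uniformly over state spaces if and only if $\log q=o(\sqrt N)$. A logarithmic loss in $N$ is unavoidable even with two actions, but it disappears for finite-horizon models with $n$-body interactions.

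## 1 Introduction

Consider an operator who schedules the charging of $N$ electric vehicles under a limit on total spending. The state of a vehicle includes its location, its battery and its owner's plans. There are far more states than vehicles, and no two vehicles are alike. The operator could collect all states and dictate all actions. Alternatively, each vehicle could follow a rule that looks only at its own state. How much does the second option lose?

This is a question of cooperative constrained multi-agent reinforcement learning (CMARL), and the usual tool for it is mean-field control (MFC). Mondal, Aggarwal and Ukkusuri (2024) give an approximation error of $\mathcal O([\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|}]/\sqrt N)$ for shared Lipschitz policies, where $\mathcal X$ and $\mathcal U$ are the individual state and action spaces. They remove $|\mathcal U|$ in a special case, and remark that they could not do the same for $|\mathcal X|$. Bounds of this kind compare an empirical distribution with its mean in $L_1$. When $|\mathcal X|\gg N$, these two distributions can be almost mutually singular.

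For a fixed policy this is not a serious obstacle, since smooth statistics of a sample converge regardless of $|\mathcal X|$. The difficulty is the optimization. A central controller sees the realized states before choosing among $|\mathcal U|^N$ joint actions, and can therefore fit the noise. This paper determines, up to a logarithmic factor, how much it can gain by doing so.

### 1.1 Our Contribution

Write $q=|\mathcal U|\ge2$ and

$$\epsilon=\frac{\log q}{\sqrt N},\qquad e=\epsilon\log\Big(2+\frac1\epsilon\Big).\tag{1}$$

For models that are smooth in the population distribution, we show that the reward and cost of every centralized policy are reproduced within $\mathcal O(e)$ by a mean-field policy (Theorem 1). Under this policy, each agent uses only its own state, the time, and a common random draw made at the start. Solving a slightly tightened mean-field problem gives an $\mathcal O(e)$-optimal policy with no constraint violation. This rate requires a condition on the discount factor, without which we obtain a power of $e$. No constant depends on $\mathcal X$. The result therefore extends to fully heterogeneous agents with arbitrary bounded pairwise couplings (Corollary 1).

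For $n$-body interactions over a finite horizon, the error improves to $\mathcal O(1/\sqrt N)$ for fixed $q$ (Theorem 2). Theorem 3 supplies lower bounds. The dependence $\log q$ is necessary, although a union bound might suggest $\sqrt{\log q}$. Some logarithmic loss in $N$ is necessary in the smooth class. Lipschitz continuity alone cannot remove $|\mathcal X|$.

The proof has three steps. A fixed-point argument bounds the gain from fitting the noise by the sampling error of one data-dependent function. That function is then recovered to accuracy $\sqrt{\log q/k}$ from $\mathcal O(k)$ simulated actions. Finally, we chain over $k$.

### 1.2 Related Works

**MFC-based Approximation of MARL:** Gu et al. (2021) prove the rate $1/\sqrt N$ for fixed finite spaces. Mondal et al. (2022) allow several classes of agents, with an error that grows with the number of classes. Motte and Pham (2023) and Mekkaoui and Pham (2026) treat centralized controllers on metric spaces. Their errors are powers of an empirical Wasserstein distance, and so depend on the dimension.

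**Continuous-Time Control:** For Wasserstein-Lipschitz data, the optimal rate depends on the dimension (Daudin et al., 2024; Munoz, 2026). Daudin et al. also obtain $1/\sqrt N$ under spatial regularity that increases with the dimension. Jackson and Lacker (2025) compare centralized and distributed control of heterogeneous agents under convexity. Corollary 1 is a discrete-time result of this type without convexity.

**Sampling of Dense Constraint Satisfaction Problems:** A one-step problem with a polynomial reward is a dense Max-CSP. Alon et al. (2003) proved a sampling error of roughly $N^{-1/4}$. Bei and Wu (2026) obtained $N^{-1/2}$ for fixed arity and alphabet; see also Bender and Krauthgamer (2026) for Max-Cut. Theorem 2 extends that rate to controlled dynamics, and we do not claim its one-step case. Barak et al. (2011) consider growing alphabets. Section 7 shows that the alphabet dependence stated there needs a correction.

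**Techniques:** Encoding a solution by its values on a small sample goes back to Goldreich et al. (1998) and Arora et al. (1999). Chaining is due to Dudley (1967). Lemma 3 is a standard weak-error estimate, as in Chassagneux et al. (2022). Our adjoint recursion resembles the averaged adjoints of Sturm (2015), and its fixed point is found as for anonymous games (Jovanovic and Rosenthal, 1988). Our first lower bound uses a Hadamard-code consistency check of the kind familiar from probabilistically checkable proofs.

## 2 Model for Cooperative CMARL

Let $\mathcal X$ and $\mathcal U$ be finite, and let $\mathcal Z=\mathcal X\times\mathcal U$. We write $\mathcal P(\cdot)$ for the probability simplex, $|\cdot|$ for the $L_1$ norm of a signed measure, and $\langle f,m\rangle=\sum_z f(z)m(z)$.

At time $t$, agent $i$ has the state-action pair $z_t^i=(x_t^i,u_t^i)$. Let $m_t^N$ and $\mu_t^N$ be the empirical distributions of the pairs and of the states. The agent receives the reward $r(z_t^i,m_t^N)$, incurs the cost $c(z_t^i,m_t^N)$, and moves to $x_{t+1}^i\sim P(z_t^i,m_t^N)$. These moves are independent given the history. Dependence on the state and action marginals of $m_t^N$ is a special case. The initial states are fixed, with empirical distribution $\mu_0$.

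A *centralized policy* $\sigma$ is any randomized rule that chooses the joint action from the entire joint history. For $\gamma\in(0,1)$, its reward value is

$$V_N^R(\sigma)=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\frac1N\sum_{i=1}^N r(z_t^i,m_t^N)\Big].$$

The cost value $V_N^C(\sigma)$ is defined with $c$ in place of $r$. The $N$-agent problem is

$$V_N^*=\sup\{V_N^R(\sigma):V_N^C(\sigma)\le0\}.\tag{CMARL}$$

## 3 Model for Constrained Mean-Field Control (CMFC)

For $m\in\mathcal P(\mathcal Z)$, define

$$r^{\rm MF}(m)=\sum_z m(z)r(z,m),\quad c^{\rm MF}(m)=\sum_z m(z)c(z,m),\quad \Phi(m)=\sum_z m(z)P(z,m).$$

A *local policy* is a sequence $\pi$ of maps $\pi_t:\mathcal X\to\mathcal P(\mathcal U)$. Its *flow* from $\mu$ is

$$m_0=\mu\otimes\pi_0,\qquad m_{t+1}=\Phi(m_t)\otimes\pi_{t+1},$$

where $(\mu\otimes\pi_t)(x,u)=\mu(x)\pi_t(x)(u)$. Along the flow from $\mu_0$, put $V_\infty^R(\pi)=\sum_t\gamma^t r^{\rm MF}(m_t)$ and $V_\infty^C(\pi)=\sum_t\gamma^t c^{\rm MF}(m_t)$.

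A *mixed local policy* draws one of finitely many local policies at time zero, and all agents follow the one drawn. Its values are the corresponding averages. The mean-field problem with constraint level $\zeta$ is

$$V_\infty^*(\zeta)=\max\{V_\infty^R(\pi):\pi\text{ mixed local},\ V_\infty^C(\pi)\le\zeta\}.\tag{CMFC}$$

The pairs $(V_\infty^R,V_\infty^C)$ form a compact convex subset of the plane, and an optimal pair lies on its boundary. Thus two local policies and one biased coin suffice.

The coin cannot be omitted. Suppose identical agents make one binary choice, a fraction $k$ choose $1$, the reward is $k^2$, and the cost is $k-1/2$. The mean-field value is $1/4$ without the coin and $1/2$ with it.

## 4 Main Result: Approximation Independent of the State Space

Call a map $F$ on a convex set *$(a,b)$-smooth* if it is differentiable and

$$|DF(m)h|\le a|h|,\qquad |DF(m)h-DF(m')h|\le b\,|m-m'|\,|h|$$

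for all $m,m'$ and all tangent vectors $h$. On a simplex, these are the vectors with zero sum.

**Assumption 1.** We have $|r|,|c|\le1$. There are constants $L_P,L$ such that, for each $z$, the maps $r(z,\cdot)$ and $c(z,\cdot)$ are $(L,L)$-smooth and $P(z,\cdot)$ is $(L_P,L)$-smooth.

Assumption 1 adds one derivative to the usual Lipschitz hypothesis, in the same norm. It requires no regularity in $z$. For example, it holds for smooth functions of $\sum_{z'}k(z,z')m(z')$ with any bounded kernel $k$, and the constants do not depend on $\mathcal X$.

Put $S=1+L_P$. By the product rule, $\Phi$ is $(S,2L_P+L)$-smooth, while $r^{\rm MF}$ and $c^{\rm MF}$ are $(1+L,3L)$-smooth.

**Assumption 2.** Some centralized policy $\sigma$ satisfies $V_N^C(\sigma)\le-\zeta_0$, where $\zeta_0>0$.

This is Slater's condition. The main intermediate result says that replacing the initial distribution by a sample raises the optimal mean-field value very little.

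**Lemma 1.** *Let Assumption 1 hold and $\gamma S^2<1$. For $(1,1)$-smooth functions $R_0,\dots,R_{T-1}:\mathcal P(\mathcal Z)\to\mathbb R$, let $U(\mu)$ be the maximum of $\sum_{t<T}\gamma^tR_t(m_t)$ over all flows from $\mu$. Let $x^1,\dots,x^N$ be independent with laws $\mu^1,\dots,\mu^N$. Write $\hat\mu$ for their empirical distribution and $\mu=\frac1N\sum_i\mu^i$. Then*

$$\mathbb E\,U(\hat\mu)\le U(\mu)+Ke,$$

*where $K$ depends only on $\gamma,L_P,L$.*

**Theorem 1.** *Let Assumption 1 hold and $\gamma S^2<1$. There is a constant $K$, depending only on $\gamma,L_P,L$, such that the following hold with $G=Ke$.*

*(a) For every centralized policy $\sigma$, there is a mixed local policy $\pi$ with $|V_N^J(\sigma)-V_\infty^J(\pi)|\le G$ for both $J\in\{R,C\}$. Moreover, every mixed local policy satisfies $|V_N^J(\pi)-V_\infty^J(\pi)|\le G$.*

*(b) Suppose also that Assumption 2 holds and $G\le\zeta_0/4$. Then (CMFC) with $\zeta=-G$ has a solution $\pi^*$, and*

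$$V_N^C(\pi^*)\le0,\qquad V_N^*-V_N^R(\pi^*)\le2G+\frac{8G}{\zeta_0(1-\gamma)}.$$

*If $\gamma S^2\ge1$, both statements hold with $G=Ke^\beta$ for any $0<\beta<\log(1/\gamma)/\log S^2$. In that case $K$ also depends on $\beta$.*

The proof is in Appendix A. If the transitions do not depend on the population, then $S=1$ and the rate $e$ holds at every discount factor.

Since $\mathcal X$ is unrestricted, a state can include the identity of the agent.

**Corollary 1.** *Let agent $i$ have its own finite state space $\mathcal X_i$ and its own data $r_i(z^i,\theta^i)$, $c_i(z^i,\theta^i)$, $P_i(z^i,\theta^i)$, where*

$$\theta^i=\frac1N\sum_j k_{ij}(z^i,z^j).$$

*Here the $k_{ij}$ are arbitrary maps into the unit ball of a finite-dimensional normed space. Suppose the data satisfy the bounds of Assumption 1 as functions of $\theta$ in that ball. Then Theorem 1 holds, with a local policy now consisting of individual rules $\pi_t^i:\mathcal X_i\to\mathcal P(\mathcal U)$.*

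*Proof.* Let $\mathcal X$ be the disjoint union of the $\mathcal X_i$, and assemble the $k_{ij}$ into one kernel $k$. The map $m\mapsto\sum_{z'}k(z,z')m(z')$ is linear with norm at most one. Hence Assumption 1 holds with the same constants. ∎

## 5 Proof of Lemma 1

Throughout this section, $K$ denotes constants that depend only on $\gamma,L_P,L$. Enlarging $S$ slightly if needed, we assume $S>1$. Fix $\lambda>1$ with $\gamma S^2\lambda^2<1$.

### 5.1 Reduction to One Test Function

Fix $z_*\in\mathcal Z$. For a smooth real function $H$, define the secant gradient

$$\nabla H[m,m'](z)=\int_0^1DH\big(m'+s(m-m')\big)(\delta_z-\delta_{z_*})\,ds.$$

It satisfies $H(m)-H(m')=\langle\nabla H[m,m'],m-m'\rangle$. For any two sequences $(m_t)_{t<T}$ and $(m_t')_{t<T}$ in $\mathcal P(\mathcal Z)$, set $W_T=0$ and define backwards

$$H_t=R_t+\gamma\langle W_{t+1},\Phi(\cdot)\rangle,\qquad Q_t=\nabla H_t[m_t,m_t'],\qquad W_t(x)=\max_uQ_t(x,u).\tag{2}$$

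Let $\operatorname{osc}f=\max f-\min f$. Since $|\langle f,h\rangle|\le\frac12|h|\operatorname{osc}f$ when $h$ has zero sum,

$$\operatorname{osc}W_t\le\operatorname{osc}Q_t\le2+\gamma S\operatorname{osc}W_{t+1}.$$

Thus, whatever the two sequences are, $\operatorname{osc}W_t\le K$ and $H_t$ is $(K,K)$-smooth.

**Lemma 2.** *For every flow $(m_t)$ from $\hat\mu$, there is a flow $(m_t')$ from $\mu$ such that the function $W_0$ given by (2) satisfies*

$$\sum_{t<T}\gamma^t\big[R_t(m_t)-R_t(m_t')\big]\le\langle W_0,\hat\mu-\mu\rangle.$$

*Proof.* Given any $m'\in\mathcal P(\mathcal Z)^T$, compute $Q_t$ and $W_t$ from (2). They depend continuously on $m'$. Associate with $m'$ the set of all $m''\in\mathcal P(\mathcal Z)^T$ such that:

- the state marginal of $m_0''$ is $\mu$, and that of $m_t''$ is $\Phi(m_{t-1}')$ for $t\ge1$;
- each $m_t''$ is supported on $\{(x,u):Q_t(x,u)=W_t(x)\}$.

This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $m'$, which is a flow from $\mu$.

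Let $\mu_t,\mu_t'$ be the state marginals of the two flows. We have $\langle Q_t,m_t\rangle\le\langle W_t,\mu_t\rangle$ and $\langle Q_t,m_t'\rangle=\langle W_t,\mu_t'\rangle$. Therefore

$$R_t(m_t)-R_t(m_t')+\gamma\langle W_{t+1},\mu_{t+1}-\mu_{t+1}'\rangle=\langle Q_t,m_t-m_t'\rangle\le\langle W_t,\mu_t-\mu_t'\rangle.$$

Multiply by $\gamma^t$ and sum. ∎

For each realization of the data $\mathbf x=(x^1,\dots,x^N)$, select an optimal flow $m$ from $\hat\mu$ and a flow $m'$ as in Lemma 2. Select also local policies $\pi,\pi'$ that generate them. Then

$$U(\hat\mu)-U(\mu)\le\langle W_0,\hat\mu-\mu\rangle.\tag{3}$$

The right side would have mean zero if $W_0$ did not depend on $\mathbf x$. We next limit this dependence.

### 5.2 Short Descriptions of the Test Function

A *$k$-particle system* for $(\mu,\pi)$ consists of $k$ random elements of $\mathcal Z$ at each time, with empirical distribution $\tilde m_t$. Given the past, the elements at time $t$ are independent. Their average law is $\Phi(\tilde m_{t-1})\otimes\pi_t$, or $\mu\otimes\pi_0$ when $t=0$. The next two lemmas are proved in Appendices B and C. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

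**Lemma 3.** *Let $\tilde m$ be a $k$-particle system and $m$ the corresponding flow. For every real $(a,b)$-smooth $F$ and every $p\ge2$,*

$$|\mathbb EF(\tilde m_t)-F(m_t)|\le K(a+b)\frac{S^{2t}}k,$$

$$\|F(\tilde m_t)-F(m_t)\|_p\le KaS^t\sqrt{\frac pk}+K(a+b)\frac{S^{2t}}k.$$

**Lemma 4.** *Let $\tilde m,\tilde m'$ be independent $k$-particle systems, with corresponding flows $m,m'$. Let $H$ be real and $(a,b)$-smooth, and put $E=\nabla H[\tilde m_t,\tilde m_t']-\nabla H[m_t,m_t']$. For all $z,z'$ and $p\ge2$,*

$$\|E(z)-E(z')\|_p\le KbS^t\sqrt{p/k}.$$

An arbitrary Lipschitz function cannot be estimated from a sample whose size is independent of $\mathcal X$. Lemma 4 shows that a Lipschitz *gradient* can.

Given $k\ge1$, we construct an approximation of $W_0$. Put $k_t=\lfloor k\lambda^{-2t}\rfloor$. For each $t<T$ separately, run two fresh $k_t$-particle systems up to time $t$, one for $(\hat\mu,\pi)$ and one for $(\mu,\pi')$. In each system, states are drawn i.i.d. from the initial law, and later from $\Phi$ of the preceding empirical distribution. Actions are drawn from the policy. To sample from $\hat\mu$, draw a uniform index $i$ and read $x^i$.

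Call the two final empirical distributions $\tilde m_t,\tilde m_t'$. If $k_t=0$, set both equal to $\delta_{z_*}$. Applying (2) to these sequences gives $\tilde H_t,\tilde Q_t,\tilde W_t$. Fix $x_*\in\mathcal X$ and put

$$f=W_0-W_0(x_*),\qquad f^{(k)}=\tilde W_0-\tilde W_0(x_*).$$

Let $\omega$ collect the indices and the uniform random seeds of all these simulations. It is independent of $\mathbf x$. Let $I$ be the set of indices drawn.

**Lemma 5.** *(i) We have $|I|\le Kk$. The function $f^{(k)}$ belongs to a set of at most $q^{Kk}$ functions that is determined by $\omega$ and $(x^i)_{i\in I}$.*

*(ii) For every $x\in\mathcal X$, we have $\mathbb E[(f^{(k)}(x)-f(x))^2\mid\mathbf x]\le K\log q/k$.*

*Proof.* (i) The simulations take $2\sum_t(t+1)k_t\le Kk$ actions in total, and draw no more indices than that. Given $\omega$, $(x^i)_{i\in I}$ and the list of these actions, every simulation can be replayed without knowing the policies. There are at most $q^{Kk}$ such lists.

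(ii) Condition on $\mathbf x$. Take $p=\max\{2,2\log q/\log\lambda\}$, so that $q^{2/p}\le\lambda$. Put

$$d_t=\max_{x,x'}\big\|(\tilde W_t-W_t)(x)-(\tilde W_t-W_t)(x')\big\|_p.$$

Write $\tilde Q_t-Q_t=E_1+E_2$, where

$$E_1=\nabla\tilde H_t[\tilde m_t,\tilde m_t']-\nabla\tilde H_t[m_t,m_t'],\qquad E_2=\nabla(\tilde H_t-H_t)[m_t,m_t'].$$

The function $\tilde H_t$ depends only on the simulations made for times after $t$. It is therefore independent of $(\tilde m_t,\tilde m_t')$. Conditioning on it and applying Lemma 4 gives

$$\|E_1(z)-E_1(z')\|_p\le K(S\lambda)^t\sqrt{p/k}.$$

This also holds when $k_t=0$, because the left side is bounded and $\lambda^t>\sqrt k$.

Next, $E_2(z)-E_2(z')=\gamma\langle\tilde W_{t+1}-W_{t+1},\nu\rangle$, where

$$\nu=\int_0^1D\Phi\big(m_t'+s(m_t-m_t')\big)(\delta_z-\delta_{z'})\,ds.$$

The vector $\nu$ is nonrandom, has zero sum, and satisfies $|\nu|\le2S$. It is thus a nonnegative combination of differences $\delta_x-\delta_{x'}$ with total weight at most $S$. Hence $\|E_2(z)-E_2(z')\|_p\le\gamma Sd_{t+1}$.

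Finally, the quantity inside the norm defining $d_t$ is bounded in absolute value by

$$\max_{u,u'}\big|(\tilde Q_t-Q_t)(x,u)-(\tilde Q_t-Q_t)(x',u')\big|.$$

A maximum over $q^2$ terms costs a factor $q^{2/p}\le\lambda$ in $L^p$. Therefore

$$d_t\le\lambda\Big[\gamma Sd_{t+1}+K(S\lambda)^t\sqrt{p/k}\Big],\qquad d_T=0.$$

It follows that $d_0\le K\sqrt{p/k}\,\sum_t(\gamma S^2\lambda^2)^t\le K\sqrt{\log q/k}$. ∎

### 5.3 Chaining

If $\epsilon>1/2$, Lemma 1 follows from (3) and $|f|\le K$. Otherwise, let $J=\lceil\log_2(1/\epsilon)\rceil$. Put $f_0=0$. For $1\le j\le J$, let $f_j=f^{(k)}$ with $k=\lceil4^j\log q\rceil$, using fresh seeds for each $j$. By Lemma 5(ii),

$$\mathbb E[(f_j(x)-f(x))^2\mid\mathbf x]\le K4^{-j}\qquad(x\in\mathcal X,\ 0\le j\le J).\tag{4}$$

In particular, $\mathbb E\langle f-f_J,\hat\mu-\mu\rangle\le K\epsilon$.

Fix $j\ge1$ and let $\hat g=f_j-f_{j-1}$. Let $\omega$ and $I$ now refer to these two levels together. Then $|I|\le K4^j\log q$. Moreover, $\hat g$ lies in a set $\mathcal G$, determined by $\omega$ and $(x^i)_{i\in I}$, with $\log|\mathcal G|\le K4^j\log^2q$.

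For a function $g$, define

$$Y_i(g)=g(x^i)-\langle g,\mu^i\rangle,\qquad v_i(g)=Y_i(g)^2+\operatorname{Var}_{\mu^i}(g).$$

Since (4) holds conditionally on $\mathbf x$, we have $\mathbb Ev_i(\hat g)\le K4^{-j}$ for every $i$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{i\in I}Y_i(\hat g)\le\big(\mathbb E|I|\cdot KN4^{-j}\big)^{1/2}\le K\sqrt{N\log q}.$$

Given $\omega$ and $(x^i)_{i\in I}$, the remaining data are independent and keep their original laws. The inequality $\exp(y-y^2/2)\le1+y+y^2/2$ holds for all real $y$. Thus, for fixed $g$ and $\eta>0$, the conditional expectation of

$$\exp\sum_{i\notin I}\Big[\eta Y_i(g)-\frac{\eta^2}2v_i(g)\Big]$$

is at most one. Sum over $g\in\mathcal G$ and apply Jensen's inequality. This yields

$$\mathbb E\sum_{i\notin I}Y_i(\hat g)\le\frac{K4^j\log^2q}{\eta}+K\eta N4^{-j}.$$

For $\eta=4^j\log q/\sqrt N$, the right side is at most $K\sqrt N\log q$. Therefore $\mathbb E\langle f_j-f_{j-1},\hat\mu-\mu\rangle\le K\epsilon$. Summing over $j$ and using (3), we obtain

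$$\mathbb EU(\hat\mu)-U(\mu)\le K(J+1)\epsilon\le Ke.\qquad∎$$

## 6 Improvement of the Error in a Special Case

The logarithm in $N$ can be removed when agents interact in groups of bounded size.

**Assumption 3.** For some $n\ge1$, each of $r(z,m)$, $c(z,m)$ and $P(z,m)$ is the expectation of a function of $(z,z_2,\dots,z_n)$, where $z_2,\dots,z_n$ are i.i.d. with law $m$. These functions take values in $[-1,1]$, $[-1,1]$ and $\mathcal P(\mathcal X)$, respectively.

**Theorem 2.** *Let Assumption 3 hold, and truncate all values to the times $t<T$. Then Theorem 1(a) and (b) hold for every $\gamma\in(0,1)$ with $G=K/\sqrt N$, where $K$ depends only on $T,n,q$.*

The proof is in Appendix D. The constant grows quickly with $T$ and $q$, so Theorem 2 does not replace Theorem 1. Its dependence on $N$ is optimal by Theorem 3(a) below.

## 7 Lower Bounds

In this section $c\equiv-1$, so the constraint is inactive. Let $\Delta_N=V_N^*-V_\infty^*(0)$. In all three constructions, the transitions ignore the population, and the reward depends on it only through the state distribution.

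**Theorem 3.** *There are absolute constants $k_0,L>0$ for which the following hold.*

*(a) For all $q\ge4$ and $N\ge64$, some model satisfying Assumption 1 with this $L$, and Assumption 3 with $n=2$, has*

$$\Delta_N\ge k_0\gamma^2\min\{1,\log q/\sqrt N\}.$$

*(b) For $q=2$ and every sufficiently large $N$, some model satisfying Assumption 1 with this $L$ has*

$$\Delta_N\ge k_0\gamma^2\sqrt{\frac{\log N}{N\log\log N}}.$$

*(c) For all $|\mathcal X|\ge2$ and all $N$, some model with a bounded $1$-Lipschitz reward has*

$$\Delta_N\ge k_0\gamma\min\{1,\sqrt{|\mathcal X|/N}\}.$$

The proof is in Appendix E. Theorems 1 and 3(a) give an exact threshold. For a fixed discount factor and these smoothness bounds, the worst-case error tends to zero if and only if $\log q=o(\sqrt N)$. Thus, against a central controller, the state space does not limit the approximation of smooth models, but the action space does.

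Part (a) also concerns dense Max-2CSPs with alphabet size $q$. Treat the agent types in its proof as variables, repeat each many times, and use the pair rewards as payoffs. A random subinstance on order $\log^2q$ variables then overestimates the optimum by an absolute constant. Theorem 4.1 in the arXiv version of Barak et al. (2011) states that $\mathcal O(\log q)$ variables suffice at constant accuracy, which therefore cannot hold for large $q$. Its fixed-alphabet case is unaffected. Lemma 1 with $T=1$ shows that $\log^2q$ is the correct order.

## 8 Conclusions

For smooth interactions, constrained mean-field control approximates the best centralized policy with an error that does not depend on the state space or on the diversity of the agents. The approximation becomes accurate as soon as $N\gg\log^2|\mathcal U|$, and this threshold is sharp. Two quantitative questions remain open. For fixed $q$, the optimal power of $\log N$ lies between $1/2$ and $1$. We also do not know whether the rate $e$ persists under the weaker condition $\gamma S<1$. Our results concern approximation only, and do not provide an efficient algorithm for the nonconvex mean-field problem.

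## Appendix A. Proof of Theorem 1

**Part (a).** Let $R=w_Rr^{\rm MF}+w_Cc^{\rm MF}$ with $|w_R|+|w_C|=1$. Fix $T$, and let $U_t$ be the optimal mean-field value for the reward $R$ over the times $t,\dots,T-1$, discounted to time $t$. Put $U_T=0$. Under any centralized policy, $m_t^N$ has state marginal $\mu_t^N$. Hence

$$R(m_t^N)+\gamma U_{t+1}(\Phi(m_t^N))\le U_t(\mu_t^N).$$

Given the history and the actions at time $t$, the next states are independent with average law $\Phi(m_t^N)$. Lemma 1, after rescaling $R$, gives

$$\mathbb ER(m_t^N)\le\mathbb EU_t(\mu_t^N)-\gamma\,\mathbb EU_{t+1}(\mu_{t+1}^N)+Ke.$$

Multiply by $\gamma^t$, sum, and let $T\to\infty$. We obtain

$$w_RV_N^R(\sigma)+w_CV_N^C(\sigma)\le\max_\pi\big[w_RV_\infty^R(\pi)+w_CV_\infty^C(\pi)\big]+Ke.$$

This holds for all such weights. By convex separation, $(V_N^R(\sigma),V_N^C(\sigma))$ is within $Ke$, in the maximum norm, of the value pair of some mixed local policy.

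Under a local policy, the $N$ agents form an $N$-particle system. Lemma 3 bounds $|V_N^J(\pi)-V_\infty^J(\pi)|$ by $K\sum_t(\gamma S^2)^t/N\le Ke$. Averaging covers mixed policies.

**Part (b).** By (a) and Assumption 2, some mixed local policy $\pi^0$ has $V_\infty^C(\pi^0)\le-\zeta_0/2$. For any feasible $\sigma$, part (a) gives $\pi$ with $V_\infty^C(\pi)\le G$ and $V_\infty^R(\pi)\ge V_N^R(\sigma)-G$.

Use $\pi^0$ with probability $\theta=4G/\zeta_0$ and $\pi$ otherwise. The mean-field cost is then at most $G-\theta\zeta_0/2=-G$. The reward falls by at most $2\theta/(1-\gamma)$. Therefore

$$V_\infty^*(-G)\ge V_N^*-G-\frac{8G}{\zeta_0(1-\gamma)}.$$

Applying the second statement of (a) to $\pi^*$ proves (b).

**Other discount factors.** We may assume $e<1$. Put $\gamma_0=\gamma^{1/\beta}$, so that $\gamma_0<\gamma$ and $\gamma_0S^2<1$. Let $T$ be the least integer with $\gamma_0^T\le e$. Repeat the proof of (a) with horizon $T$, discount $\gamma_0$ and rewards $R_t=(\gamma/\gamma_0)^{t-T}R$. After undoing the scaling and adding the tails, both errors are at most

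$$K(\gamma/\gamma_0)^Te+\frac{2\gamma^T}{1-\gamma}\le Ke^\beta.$$

The proof of (b) is unchanged. ∎

## Appendix B. Proof of Lemma 3

First let $z^1,\dots,z^k$ be independent, with empirical distribution $\tilde m$ and average law $\bar m$. Pass from $\bar m$ to $\tilde m$ by replacing the law of one $z^i$ at a time with $\delta_{z^i}$. Each increment has conditional mean zero and norm at most $2/k$. Taylor's formula gives

$$|\mathbb EF(\tilde m)-F(\bar m)|\le2b/k.\tag{5}$$

Changing one sample changes $F(\tilde m)$ by at most $2a/k$. The bounded differences inequality therefore gives

$$\|F(\tilde m)-\mathbb EF(\tilde m)\|_p\le Ka\sqrt{p/k}.\tag{6}$$

Now put $F_t=F$ and $F_s(m)=F_{s+1}(\Phi(m)\otimes\pi_{s+1})$ for $s<t$. The map $\mu\mapsto\mu\otimes\pi_s$ is a linear isometry. By the chain rule, $F_s$ is $(a_s,b_s)$-smooth, where $a_s=Sa_{s+1}$ and $b_s=S^2b_{s+1}+Ka_{s+1}$. Since $S>1$,

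$$a_s=aS^{t-s},\qquad b_s\le K(a+b)S^{2(t-s)}.$$

Let $\bar m_s$ be the conditional mean of $\tilde m_s$ given the past. Then $F_0(\bar m_0)=F(m_t)$ and $F_s(\bar m_s)=F_{s-1}(\tilde m_{s-1})$. Consequently,

$$F(\tilde m_t)-F(m_t)=\sum_{s=0}^t\big[F_s(\tilde m_s)-F_s(\bar m_s)\big].$$

Apply (5) and (6) conditionally to each term and sum the geometric series. ∎

## Appendix C. Proof of Lemma 4

Put $h=\delta_z-\delta_{z'}$ and $\tau=S^t/\sqrt k$. We always have $|E(z)-E(z')|\le4b$, so we may assume $\tau<1$. Define

$$F(m)=\frac{H((1-\tau)m+\tau\delta_z)-H((1-\tau)m+\tau\delta_{z'})}{\tau}=\int_0^1DH\big((1-\tau)m+\tau(\delta_{z'}+vh)\big)h\,dv.$$

The integral shows that $|F(m)-DH(m)h|\le4b\tau$ and that $F$ is $2b$-Lipschitz. The quotient shows that $DF$ is $(2b/\tau)$-Lipschitz.

For fixed $s\in[0,1]$, the function $F(m'+s(m-m'))$ is thus $(2b,2b/\tau)$-smooth in each of $m$ and $m'$. Replace its two arguments one at a time, using Lemma 3 and the independence of the two systems. The resulting error in $L^p$ is at most

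$$Kb\tau\sqrt p+K(b+b/\tau)\tau^2\le Kb\tau\sqrt p.$$

Replacing $F$ by $DH(\cdot)h$ adds at most $8b\tau$. Integration over $s$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

Constants in this appendix depend only on $T,n,q$. Assumption 3 implies Assumption 1 with constants depending only on $n$. Lemmas 2 and 3 do not use the condition on $\gamma$. By Appendix A, it suffices to prove the conclusion of Lemma 1 with error $K/\sqrt N$ for

$$R_t(m)=\int A\,dm^{\otimes n},\qquad \Phi(m)=\int B\,dm^{\otimes n}.$$

Here $|A|\le1$ and $B$ is a stochastic kernel. Both may be taken symmetric.

**Step 1: a small class containing $W_0$.** Additive constants in $Q_t$ do not affect Lemma 2. We may therefore write (2) as

$$Q_t(z)=n\int\big[A(z,w)+\gamma\langle W_{t+1},B(z,w)\rangle\big]\Lambda_t(dw),\tag{7}$$

where $\Lambda_t=\int_0^1(m_t'+s(m_t-m_t'))^{\otimes(n-1)}ds$.

Fix $\nu\in\mathcal P(\mathcal X)$, and let $\bar m$ be the flow from $\nu$ under uniformly random actions. Every flow from a distribution bounded by $2\nu$ satisfies $m_t\le D_t\bar m_t$, where $D_0=2q$ and $D_{t+1}=qD_t^n$. For any two such flows, $\Lambda_t\le K\bar m_t^{\otimes(n-1)}$. Let $\mathcal Q_t$ and $\mathcal W_t$ collect the functions $Q_t$ and $W_t$ that arise from all these pairs.

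For independent uniform signs $s_1,\dots,s_M$, define

$$\rho(\mathcal F)=\max_{y_1,\dots,y_M}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1M\sum_is_if(y_i)\Big|.$$

In (7), move the absolute value and the supremum inside the integral, and dominate $\Lambda_t$ as above. Each $\langle W,B(z_i,w)\rangle$ is an average of values of $W$. Jensen's inequality then gives

$$\rho(\mathcal Q_t)\le K\big(M^{-1/2}+\rho(\mathcal W_{t+1})\big).$$

The contraction principle states that composition with a $1$-Lipschitz function vanishing at zero multiplies $\rho$ by at most two (Ledoux and Talagrand, 1991, Theorem 4.12). Applying it repeatedly to $\max(a,b)=(a+b+|a-b|)/2$ gives $\rho(\mathcal W_t)\le K\rho(\mathcal Q_t)$. Hence $\rho(\mathcal W_0)\le K/\sqrt M$, uniformly in $\nu$.

**Step 2: doubling the sample.** Let $\hat\mu_j$ be the empirical distribution of $2^j$ independent copies of the data. It has $M=2^jN$ points. Pair each point with an independent copy, so that all the points together have empirical distribution $\nu=\hat\mu_{j+1}$. Conditionally on the unordered pairs $\{y_i^+,y_i^-\}$, we have $\hat\mu_j\le2\nu$ and

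$$\hat\mu_j-\nu=\frac1{2M}\sum_is_i(\delta_{y_i^+}-\delta_{y_i^-}),$$

with independent uniform signs. Lemma 2 and Step 1 give

$$\mathbb EU(\hat\mu_j)-\mathbb EU(\hat\mu_{j+1})\le K/\sqrt{2^jN}.$$

Sum over $j\ge0$. Since $U$ is bounded and continuous and $\hat\mu_j\to\mu$ in probability, the result follows. ∎

## Appendix E. Proof of Theorem 3

Here $k_0$ and $K$ denote positive absolute constants. We use Sudakov minoration for signs (Talagrand, 2014, Chapter 5). If $M$ vectors $v$ have entries bounded by one and pairwise Euclidean distances at least $a$, then

$$\mathbb E\max_v\sum_is_iv_i\ge k_0\min\{a\sqrt{\log M},\,a^2\}.\tag{8}$$

Parts (a) and (b) use the same dynamics. All agents start in one state. At time 1, each receives an independent random type and chooses an action. Its state at time 2 records the type and that action. It then moves to an absorbing state. Only the states of time 2 earn a reward. All population statistics below are sums over those states.

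### E.1 Part (a)

Let $d=\lfloor\log_4q\rfloor$. A type is a uniform triple $(a,b,s)\in\mathbb F_2^d\times\mathbb F_2^d\times\{\pm1\}$. An action is a pair $(u,w)\in\mathbb F_2^d\times\mathbb F_2^d$, and any surplus actions are duplicates. The reward is $8/9$ times

$$f_a(u)+\tfrac18s(-1)^{u\cdot b},\qquad\text{where}\quad f_a(u)=\sum_{x'}\mu(x')(-1)^{u\cdot b'+a\cdot w'}.\tag{9}$$

This is a bounded pairwise interaction.

In any mean-field flow, $b'$ is uniform. Thus $f_a$ is the Fourier transform of the function $b'\mapsto\mathbb E[(-1)^{a\cdot w'}\mid b']$, which is bounded by one. Parseval's identity gives $\sum_uf_a(u)^2\le1$. If $u^*(a)$ maximizes $f_a$, then $f_a(u)\le1/\sqrt2$ for every other $u$. Since $1/\sqrt2+1/8\le7/8$, expression (9) is always at most

$$1+\tfrac18s(-1)^{u^*(a)\cdot b}.$$

The population mean of this bound is one.

A central controller can instead choose a matrix $\Theta\in\mathbb F_2^{d\times d}$ and assign $u_i=\Theta^\top a_i$ and $w_i=\Theta b_i$. Every pair term then equals one. After optimizing $\Theta$, the expected average of (9) is

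$$1+\frac1{8N}\,\mathbb E\max_\Theta\sum_is_i(-1)^{a_i^\top\Theta b_i}.$$

Restrict $\Theta$ to a subspace of dimension $D=\min\{d^2,\lfloor N/64\rfloor\}$. Every nonzero $\Theta$ satisfies $\Pr(a^\top\Theta b=1)\ge1/4$. Hoeffding's inequality and a union bound show that, with probability at least $1-2^D\exp(-N/32)\ge1/2$, the $2^D$ resulting sign vectors differ pairwise in at least $N/8$ coordinates. On this event, (8) bounds the expected maximum over the signs $s_i$ below by $k_0\sqrt{ND}$. This proves (a). ∎

### E.2 Part (b)

Let $\ell$ be the largest odd integer with $\ell^{8\ell+4}\le N$, so that $\ell\asymp\log N/\log\log N$. For independent uniform signs, put

$$\kappa=\mathbb E[s_1\operatorname{sign}(s_1+\dots+s_\ell)]\asymp\ell^{-1/2}.$$

For $1\le j\le\ell$, let $D_j=\ell^{2j}$ and $\tau_j=\kappa/\sqrt{D_j}$. Greedy packing gives a set $\mathcal C_j\subset\{\pm1\}^{D_j}$ of at least $\exp(D_j/8)$ words with pairwise Hamming distances at least $D_j/4$.

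A type has independent components: for each $j$, a uniform signed basis vector $v_j\in\mathbb R^{D_j}$ and uniform signs $y_{j,w}$ for $w\in\mathcal C_j$. Actions are $u=\pm1$. Let $\theta_j$ and $\xi_{j,w}$ be the population means of $uv_j$ and $y_{j,w}$. These are $1$-Lipschitz linear functions of the distribution, with the Euclidean norm on $\theta_j$. Put

$$\rho_{j,w}=\tau_j^{-2}\Big(\big|\theta_j-\kappa w/D_j\big|_2^2+\xi_{j,w}^2\Big).$$

Fix a smooth function $\chi$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. The reward is $F_1$, where $F_{\ell+1}=0$ and

$$F_j=\sum_{w\in\mathcal C_j}\Big[\tau_j\xi_{j,w}\,\chi(10\rho_{j,w})+\chi(20\rho_{j,w})F_{j+1}\Big].$$

**Smoothness.** The centers $\kappa w/D_j$ are $\tau_j$-separated, so different words contribute on disjoint sets. The first and second derivatives of each cutoff are bounded by $K/\tau_j$ and $K/\tau_j^2$. Summing geometric series gives $|F_j|\le2\tau_j^2$ and $\|DF_j\|\le K\tau_j$.

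Where every $\rho_{j,w}>1/10$, the terms containing $F_{j+1}$ vanish, and $\|D^2F_j\|\le K$. Where some $\rho_{j,w}\le1/10$, the first term has zero second derivative. There

$$\|D^2F_j\|\le\|D^2F_{j+1}\|+K\tau_{j+1}/\tau_j=\|D^2F_{j+1}\|+K/\ell.$$

There are $\ell$ levels, so $F_1$ is $(K,K)$-smooth.

**Values.** In a mean-field flow, every $\xi_{j,w}$ is zero, and hence $F_1=0$. In the $N$-agent system, let $w_j$ maximize $\xi_{j,w}$, and let each agent play $u=\operatorname{sign}(\sum_jw_j\cdot v_j)$. By (8) and Hoeffding's inequality,

$$\mathbb E\xi_{j,w_j}\ge k_0\sqrt{D_j/N},\qquad\mathbb E\xi_{j,w_j}^2\le KD_j/N.$$

The words $w_j$ depend only on the signs $y$. Given these signs, $\theta_j$ is an average of $N$ independent unit vectors with mean $\kappa w_j/D_j$. Therefore $\mathbb E\rho_{j,w_j}\le K\ell^{4\ell+1}/N$.

By Markov's inequality, all $\rho_{j,w_j}\le1/20$ outside an event of probability $K/\sqrt N$. When this holds, $F_1=\sum_j\tau_j\xi_{j,w_j}$. Both sides are always bounded by one, so

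$$\mathbb EF_1\ge\frac{k_0\ell\kappa-K}{\sqrt N}.$$

Since $\ell\kappa\asymp\sqrt\ell$, this proves (b) for large $N$. ∎

### E.3 Part (c)

Let every transition be uniform on $\mathcal X$, and let the reward be $\frac12|\mu-\mathrm{unif}|$. The rewards at time zero agree in the two systems. Afterwards the mean-field reward is zero. In the $N$-agent system, each coordinate of $N\mu_1^N$ is binomial. The standard estimate for its mean absolute deviation gives

$$\mathbb E|\mu_1^N-\mathrm{unif}|\ge k_0\min\{1,\sqrt{|\mathcal X|/N}\}.\qquad∎$$

## References

- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
- B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011. arXiv:0911.5526.
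- X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- J.-F. Chassagneux, Ł. Szpruch, A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.*, 2022.
- S. Daudin, F. Delarue, J. Jackson. On the optimal rate for the convergence problem in mean field control. *J. Funct. Anal.*, 2024.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
- H. Gu, X. Guo, X. Wei, R. Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. *SIAM J. Math. Data Sci.*, 2021.
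- J. Jackson, D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. *Ann. Appl. Probab.*, 2025.
- B. Jovanovic, R. W. Rosenthal. Anonymous sequential games. *J. Math. Econ.*, 1988.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Mekkaoui, H. Pham. Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.
- W. U. Mondal, M. Agarwal, V. Aggarwal, S. V. Ukkusuri. On the approximation of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control (MFC). *JMLR*, 2022.
- W. U. Mondal, V. Aggarwal, S. V. Ukkusuri. Mean-field approximation of cooperative constrained multi-agent reinforcement learning (CMARL). *JMLR*, 2024. arXiv:2209.07437.
- M. Motte, H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electron. J. Probab.*, 2023.
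- S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.
- K. Sturm. Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption. *SIAM J. Control Optim.*, 2015.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
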